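# The continuous-approximation gap under Manhattan distance: A three-fifths law for smooth demand on aligned regions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Online location policies for mobile stores plan with a continuous approximation (CA) and then discretize the plan. The regret bounds of Cao, Qi and Zhang (2025) charge the resulting CA gap on every day and leave open how small it can be. We determine its order when each store has a fixed cost, delivery costs are proportional to Manhattan distance, there is no replenishment-tour cost, and demand has a positive $C^2$ density on a convex region. Let $N\to\infty$ be the number of stores that CA prescribes, and call the region *aligned* if it is a rectangle with sides at 45° to the streets. On an aligned region, the smallest possible relative gap is $\Theta(N^{-3/5})$, unless demand is constant along one of the two side directions, in which case it is $O(N^{-1})$. On every other convex region it is $\Theta(N^{-1/2})$. The rate $N^{-3/5}$ is attained by an explicit linear-time discretization, whose additional cost is at most quadratic in the demand estimation error. The matching lower bound holds for all layouts. It rests on a quantitative form of the fact that a tiling by translates of a square consists of rows or of columns.

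**Keywords:** Facility location, continuous approximation, Manhattan distance, lower bounds, optimal quantization

## 1 Introduction

A retailer who moves a fleet of stores every day must solve a large location problem every day. Continuous approximation (CA) makes this practical. It chooses an ideal zone size separately at each point of the city, and a discretization procedure then turns these sizes into store locations. Cao et al. (2025) combine this approach with demand learning. Their regret bounds over $T$ days contain a sublinear learning term and a linear term $2\beta_{\mathsf{CA}}T$, where $\beta_{\mathsf{CA}}$ bounds the *CA gap* between the objective promised by CA and that of the discrete layout.

How small can this gap be? Theorem 1 of Cao et al. bounds it by within-zone variances. A smooth function has variance $O(1/N)$ over one of $N$ well-shaped zones, which suggests a relative gap of order $1/N$. When stores deliver to customers, their Appendix E.2 adds a term for zones of imperfect shape, and the size of that term is an assumption.

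Manhattan distance, which their Appendix E.3 uses without discretizing, is a favorable setting for the question. The ideal zone is a rhombus, and rhombi tile the plane. CA is therefore exact for uniform demand on the whole plane. When demand varies, two features of these tilings compete.

**Sliding.** A row of rhombi can slide along its neighbor at no cost. Adjacent rows can thus hold different numbers of stores, which lets a layout follow demand that changes from row to row.

**Rigidity.** Rows and columns cannot both slide at the same place. Demand that changes in both directions requires both kinds of sliding.

This paper finds the order of the cost of this conflict. We consider fixed store costs, delivery costs linear in Manhattan distance, and a positive $C^2$ demand density on a convex region. Our contributions are the following.

I. *Formulation:* Up to the cost of a bounded number of stores, we express the gap of any layout with $O(N)$ stores as an integral of a nonnegative waste density. This density measures the holes and overlaps between ideal zones.

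II. *Theoretical results:*

a) On an aligned region, an explicit discretization has relative gap $O(N^{-3/5})$ (Theorem 1). The same analysis gives only $O(N^{-1/2})$ for a patchwork of regular lattices.

b) Near any interior point where demand varies along both side directions of the rhombus, every layout wastes at least a fraction of order $N^{-3/5}$ (Theorem 2). This happens already for linear demand.

c) We classify all instances in our setting. The optimal relative gap is $O(N^{-1})$, $\Theta(N^{-3/5})$ or $\Theta(N^{-1/2})$, and we identify which case occurs (Theorem 3). In the middle case we also obtain the exact order of the remainder in Zador's formula (Corollary 1).

III. *Implications for learning:* On an aligned region, running our discretization on a smooth demand estimate with uniform error $\Delta$ gives a relative gap of $O(N^{-3/5}+\Delta^2)$.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 gives the discretization, and Section 5 gives the lower bounds and the classification. Section 6 returns to online learning, and Section 7 concludes. The appendices contain the proofs.

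## 2 Literature review

**Continuous approximation.** CA for location problems goes back to Newell (1973); see also Daganzo (2005). Qi et al. (2018) use rhombic zones under Manhattan distance. Ouyang and Daganzo (2006) give a discretization procedure, test it numerically, and show that CA is a lower bound when demand is constant within zones. Cao et al. (2025) extend that argument to obtain their variance bound. For uniform demand, Euclidean distance and a replenishment tour, Chen and Xie (2026) identify the optimal cost up to relative error $O(N^{-1/2})$. These results do not determine the order of the gap caused by nonuniform demand.

**Optimal quantization.** The relative gap in our model tends to zero by Zador's theorem (Zador 1982), which holds for every norm (Graf and Luschgy 2000). Gruber (2002) estimates the error in a related formula for approximating convex bodies. In the Euclidean plane, Gersho (1979) observed that a single smoothly deformed lattice can be asymptotically optimal only for special densities. Caglioti et al. (2018) and Aydın and Iacobelli (2026) study small deformations of Euclidean lattices. We know of no earlier sharp remainder for nonuniform demand under Manhattan distance.

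**Tilings and packings by squares.** The row-or-column structure of square tilings is the planar case of the problem studied by Keller (1930). Our Lemma 4 rounds squares to a grid with two lines per period, a device from that literature (Perron 1940, Szabó 1986). Lemma 5 is a discrete, quantitative relative of Müller's (1999) theorem on gradients that are nearly diagonal. We prove both lemmas directly.

Tao (2022) places squares of slowly varying size in a deformed lattice that leaves only small holes at the corners. Our construction uses the same effect. Slightly tilted stacks also underlie the packings of Erdős and Graham (1975), and the recent packings of a square of side $x$ with waste $O(x^{3/5})$ (Bui 2025, McClenagan 2026). That problem concerns congruent squares that may rotate, and we know of no reduction between it and ours.

## 3 The model of store location on a street grid

Section 3.1 states the problem, Section 3.2 describes the difficulties, and Section 3.3 puts the gap in geometric form. Appendix A lists the notation.

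### 3.1 Formulation

**Distance.** We use the sum and the difference of the two street coordinates as coordinates $(x_1,x_2)$. Manhattan distance then becomes the maximum norm $\|x\|=\max(|x_1|,|x_2|)$, and rhombi become axis-parallel squares. We write $B(p,r)$ for the open ball in this norm. All rectangles and squares below are axis-parallel. A region is *aligned* if it is such a rectangle.

**Costs.** A *layout* is a finite nonempty subset $X$ of the service region $\mathcal X$. Each store costs $b>0$ per day, and each customer is served from the nearest store. The daily cost is

$$
\mathsf{Cost}(X)=b|X|+\int_{\mathcal X}\rho(x)\min_{p\in X}\|x-p\|\,dx,
$$

where the demand density $\rho$ includes the unit delivery cost. This is the delivery model of Cao et al. (2025, Appendix E.2), with the metric of their Appendix E.3 and with zero truck-routing cost. Revenue and handling costs do not depend on the layout, so we omit them.

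**Assumption 1 (Smooth demand).** The region $\mathcal X$ is compact and convex with nonempty interior. The function $a=\rho^{-1/3}$ extends to a $C^2$ function on $\mathbb R^2$ with $1/\Gamma\le a\le\Gamma$ and with first and second partial derivatives bounded by $\Gamma$, for some $\Gamma\ge1$.

Every density that is positive and $C^2$ in a neighborhood of $\mathcal X$ has such an extension.

**The CA gap.** The mean distance to the center of a square of area $z$ is $\sqrt z/3$. CA therefore minimizes $b/z+\rho(x)\sqrt z/3$ at each point. The minimizer is $z^*(x)=(6b/\rho(x))^{2/3}$, and the minimum is $3b/z^*(x)$. Thus CA prescribes

$$
N=\int_{\mathcal X}\frac{dx}{z^*(x)}
$$

stores at total cost $3bN$. Define

$$
\mathsf{Gap}(X)=\mathsf{Cost}(X)-3bN,\qquad \mathsf{Gap}^*=\inf_X\mathsf{Gap}(X).
$$

The *relative* gap is the gap divided by $3bN$. We fix $\mathcal X$ and $\rho$ and let $b\to0$, so that $N\to\infty$. Any valid value of $\beta_{\mathsf{CA}}$, for any discretization procedure, is at least $\mathsf{Gap}^*$.

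### 3.2 Challenges

**Unknown structure.** A lower bound must cover all layouts. Because rows can slide, even a layout with no waste need not be close to a lattice.

**Degenerate costs.** An error $\delta$ in the spacing of neighboring zones costs order $\delta^2$ per store. A shear of size $\vartheta$ costs only order $\vartheta^3$, because it creates holes or overlaps only at corners. A second-order expansion does not detect this cubic cost.

**Incompatible adjustments.** A good layout must let both rows and columns slide while keeping the two kinds of sliding apart.

### 3.3 Continuous approximation and cost analysis

Put $h=(6b)^{1/3}$, so that $N=\Theta(h^{-2})$. From now on we measure length in units of $h$. The region becomes $\Omega=\mathcal X/h$, layouts are viewed as subsets of $\Omega$, and the ideal zone at $y$ is a square of side

$$
s(y)=a(hy).
$$

This side is of order one. Its first derivatives are $O(h)$ and its second derivatives are $O(h^2)$. The letters $c$ and $C$ denote positive constants that are independent of $h$ and of the layout, and $h$ is always sufficiently small.

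Define the *margin* of store $p$ at $y$ by $m_p(y)=s(y)/2-\|y-p\|$. The *waste density* of a layout is

$$
e(y)=\sum_{p\in X}(m_p(y))_+-\mathbf 1_\Omega(y)\max_{p\in X}m_p(y).
$$

It is nonnegative, and we write $E(S)=\int_Se$ and $E=E(\mathbb R^2)$. Overlaps, holes and overhang all produce waste:

$$
e\ge\min(m_p,m_q)\ \text{ for }p\ne q,\qquad e\ge-\max_pm_p\ \text{ on }\Omega,\qquad e\ge\max_pm_p\ \text{ off }\Omega. \tag{1}
$$

The next identity is a continuous form of complementary slackness for facility location (Erlenkotter 1978), with the CA solution supplying the dual prices.

**Lemma 1.** Under Assumption 1, every layout satisfies

$$
\mathsf{Gap}(X)/b=\int_{\mathbb R^2}6s^{-3}e\,dy+O(h^2|X|).
$$

In particular, $cE-C\le\mathsf{Gap}(X)/b\le CE+C$ when $|X|=O(N)$.

A relative gap of order $N^{-3/5}$ thus corresponds to total waste of order $N^{2/5}$, that is, of order $h^{-4/5}$.

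## 4 The checkerboard discretization

Throughout this section $\mathcal X$ is aligned, and constants depend only on $\mathcal X$ and $\Gamma$.

### 4.1 The cost of a near-tiling

Call a layout a *$\vartheta$-tiling* if $\Omega$ has a partition into zones $Z_p$, $p\in X$, with

$$
B(p,s(p)/2-\vartheta)\subset Z_p\subset B(p,s(p)/2+\vartheta).
$$

Call a store $p$ *$(\delta,\vartheta)$-regular* if, for each of the four axis unit vectors $\nu$, some store $q$ satisfies

$$
|(q-p)\cdot\nu-s(p)|\le\delta,\qquad |(q-p)\cdot\nu^\perp|\le\vartheta .
$$

**Lemma 2.** There is a constant $\vartheta_0>0$ with the following property. If $h\le\delta\le\vartheta\le\vartheta_0$, and $X$ is a $\vartheta$-tiling in which all but $N_{\rm irr}$ stores are $(\delta,\vartheta)$-regular, then

$$
E\le C\left(h^{-2}(\delta^2+\vartheta^3)+N_{\rm irr}\vartheta^2\right).
$$

Two simple constructions illustrate the lemma.

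**Case 1 (Demand depending on one coordinate).** Suppose that $\rho$ depends only on $x_2$. Let $J$ be the integral of $1/s$ along a vertical side of $\Omega$. Cut $\Omega$ into $\lceil J\rceil$ rows with equal shares of this integral. Cut each row into equal pieces, whose number is the row's length divided by $s$ at mid-height, rounded up. Every piece has sides $s+O(h)$, so the centers form a $Ch$-tiling. Treating all stores as irregular, Lemma 2 gives $E=O(1)$. ♣

**Case 2 (A patchwork of lattices).** For general $\rho$, cut $\Omega$ into blocks with sides of order $L$ and fit a rectangular lattice into each. Rounding causes a size error $O(1/L)$, and the variation of $s$ causes an error $O(hL)$. The choice $L=h^{-1/2}$ balances them and gives $E=O(h^{-1})=O(N^{1/2})$. ♣

### 4.2 The algorithm

To improve on Case 2, we use larger blocks and split each into four quadrants. Rows slide in two opposite quadrants, and columns slide in the other two. Every row and every column of the block then passes through a quadrant where its number of stores can be adjusted. A deformation spreads this adjustment over the whole row or column. Below, $[\,\cdot\,]$ denotes rounding toward zero.

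**Algorithm Checkerboard**

Input: an aligned region $\mathcal X$, a density $\rho$ and a store cost $b$.

1. Divide each side of $\Omega$ into $\lceil h^{-2/5}\rceil$ equal parts. The resulting blocks have half-sides $L_1,L_2=\Theta(h^{-3/5})$. Apply steps 2–5 to each block.
2. Let $\bar y$ be the block's center, $\bar s=s(\bar y)$ and $g=\nabla s(\bar y)$. Choose integers $n_i$ with $|n_i-L_i/\bar s|\le2$. The *reference rectangle* is $[-n_1,n_1]\times[-n_2,n_2]$, with coordinates $\xi$.
3. Divide each of the two quadrants where $\xi_1\xi_2>0$ into rows of height one. Cut the row with mid-height $\xi_2$ into $n_1-[2g_2n_1\xi_2]$ pieces of equal width.
4. Divide each of the two quadrants where $\xi_1\xi_2<0$ into columns of width one. Cut the column with mid-abscissa $\xi_1$ into $n_2-[2g_1n_2\xi_1]$ pieces of equal height.
5. For each piece with center $\xi$, open a store at $F(\xi)$, where $F_i(\xi)=\bar y_i+(L_i/n_i)(\xi_i+v_i(\xi))$ and

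$$
v_1=\tfrac{g_1}{2}(\xi_1^2-n_1^2)+g_2|\xi_2|(n_1-|\xi_1|),\qquad
v_2=\tfrac{g_2}{2}(\xi_2^2-n_2^2)-g_1|\xi_1|(n_2-|\xi_2|).
$$

The algorithm uses $O(N)$ arithmetic operations and evaluations of $s$ and $\nabla s$.

**Lemma 3.** The output is a $Ch^{2/5}$-tiling. All but $O(h^{-8/5})$ of its stores are $(Ch^{3/5},Ch^{2/5})$-regular. Each block receives exactly $4n_1n_2$ stores.

With these values, all three terms in Lemma 2 have order $h^{-4/5}$. The resulting bound also tolerates an inaccurate demand estimate.

**Theorem 1 (Gap of Algorithm Checkerboard).** Let $\mathcal X$ be aligned, and let $\rho$ and $\hat\rho$ satisfy Assumption 1 with the same $\Gamma$. Put $\Delta=\sup_{\mathcal X}|\hat\rho-\rho|$, and let $\hat X$ be the output for $\hat\rho$. For all sufficiently small $b$, its gap under the true density $\rho$ satisfies

$$
\mathsf{Gap}(\hat X)\le Cb\left(N^{2/5}+N\Delta^2\right).
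$$

## 5 CA gap analysis

We now show that the exponent cannot be improved. Section 5.1 proves that a layout with little waste consists, over fairly large squares, of straight rows or straight columns. Section 5.2 proves that varying demand rules this out. The cost of a rectangular hole or overlap is measured by

$$
G(\alpha,\beta)=\alpha\beta\min(\alpha,\beta),
$$

which is nondecreasing in each argument and homogeneous of degree three.

### 5.1 Rows or columns

Fix a layout and a square $S_0\subset\Omega$ such that

$$
0.9\le s\le1.1\ \text{ on }S_0,\qquad E(S_0)\le10^{-3}. \tag{2}
$$

Constants in this subsection are absolute. We write $S^{[r]}$ for the $r$-neighborhood of a square $S$.

We do not assume that the stores can be labeled by a lattice. Instead, we count ideal zones along lines. Let $Q_p=B(p,s(p)/2)$ and

$$
\mu=\sum_{p\in X\cap S_0}\frac{\mathbf 1_{Q_p}}{s(p)},\qquad
\phi_1(y)=\int_{-\infty}^{y_1}\mu(t,y_2)\,dt,\qquad
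\phi_2(y)=\int_{-\infty}^{y_2}\mu(y_1,t)\,dt.
$$

A square that is crossed completely contributes exactly one. Hence, if $y$ lies in $Q_p$ and in no other of these squares,

$$
\phi_j(y)\equiv\tfrac12+(y_j-p_j)/s(p)\pmod 1. \tag{3}
$$

Given a reference side $\bar s\in[0.9,1.1]$, define the *phases*

$$
U_j(y)=\exp\big(2\pi\mathrm i\,(\phi_j(y)-y_j/\bar s)\big),\qquad j=1,2.
$$

In an exact tiling by squares of side $\bar s$, the phase $U_1$ is constant if the tiles form straight columns, and $U_2$ is constant if they form straight rows. The next lemma is a local, approximate version of this alternative.

**Lemma 4.** Assume (2). Let $W$ be a square of side 3 with $W^{[7]}\subset S_0$, and let $|s-\bar s|\le\delta\le1$ on $W^{[7]}$. Put

$$
\varepsilon=E(W^{[7]})+\delta^2,\qquad \omega_j=\min_{|\zeta|=1}\int_W|U_j-\zeta|.
$$

Then

$$
\int_W|\mu-1/\bar s|\le C\sqrt\varepsilon,\qquad G(\omega_1,\omega_2)\le C\varepsilon .
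$$

A layout might still choose rows in some places and columns in others. The following discrete lemma limits what such mixing can achieve. Here $D_1$ and $D_2$ are forward differences in the two grid directions.

**Lemma 5 (Crossing lemma).** Let $0<\tau\le1$. Let $u_1,u_2$ be complex functions and $\varepsilon$ a nonnegative function on $\{1,\dots,M\}^2$. Suppose that, wherever the differences are defined,

$$
|D_1u_1|^2\le\varepsilon,\qquad |D_2u_2|^2\le\varepsilon,\qquad G(|D_2u_1|,|D_1u_2|)\le\varepsilon .
$$

If $M\sum\varepsilon\le\tau^3/400$, then the range of $u_1$ or the range of $u_2$ has diameter at most $\tau$.

For a square $S$, take $\bar s$ to be the value of $s$ at its center. Define the *alignment* $A_j(S)$ as the modulus of the average of $U_j$ over $S$. Lemmas 4 and 5 combine as follows.

**Lemma 6 (Rows or columns).** Assume (2). There is an absolute constant $\eta>0$ with the following property. Let $S$ have integer side $M$, let $S^{[8]}\subset S_0$, and let $|s-\bar s|\le\delta\le1$ on $S^{[8]}$. If

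$$
M\left(E(S^{[8]})+M^2\delta^2\right)\le\eta,
$$

then $\max(A_1(S),A_2(S))\ge0.9$.

### 5.2 The exact order of the gap

We may take $\delta=O(hM)$, so Lemma 6 allows $M$ of order $h^{-2/5}$. Now consider a horizontal strip of height $M$. If $s$ varies vertically, the zone counts along its top and bottom drift apart by one over a distance of order $1/(hM)$, which is of order $h^{-3/5}$. Columns therefore cannot be straight at both ends of such a stretch. Applying this in both directions gives a local lower bound.

**Theorem 2 (Waste of an arbitrary layout).** Let Assumption 1 hold, and suppose that $\partial_1\rho\,\partial_2\rho\ne0$ at an interior point $x^0$ of $\mathcal X$. There are a square $\mathcal U\subset\mathcal X$ centered at $x^0$ and constants $K,\kappa>0$ with the following property. For all sufficiently small $h$, every layout and every square $S_0\subset\mathcal U/h$ of side $Kh^{-3/5}$ satisfy $E(S_0)\ge\kappa$. Consequently,

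$$
E(\mathcal U/h)\ge ch^{-4/5}.
$$

A boundary that does not follow the sides of the zones causes a separate, larger loss.

**Lemma 7.** Under Assumption 1, if $\mathcal X$ is not aligned, every layout has $E\ge c/h$.

Together with Section 4, these bounds cover every instance.

**Theorem 3 (Order of the CA gap).** Let Assumption 1 hold and let $b\to0$.

(I) If $\mathcal X$ is aligned and $\rho$ depends on at most one coordinate on $\mathcal X$, then $|\mathsf{Gap}^*|=O(b)$.

(II) If $\mathcal X$ is aligned and $\rho$ is not of that form, then $cbN^{2/5}\le\mathsf{Gap}^*\le CbN^{2/5}$.

(III) If $\mathcal X$ is not aligned, then $cbN^{1/2}\le\mathsf{Gap}^*\le CbN^{1/2}$.

For example, $\rho(x)=1+x_1+x_2$ on $[0,1]^2$ falls under (II). This demand grows linearly along one street direction, so it belongs to the linear demand model of Cao et al. with two features.

The same exponent governs a fleet of prescribed size.

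**Corollary 1 (Remainder in Zador's formula).** In case (II), as the integer $N$ tends to infinity,

$$
\min_{|X|\le N}\int_{\mathcal X}\rho(x)\min_{p\in X}\|x-p\|\,dx
=\frac{1+r_N}{3\sqrt N}\left(\int_{\mathcal X}\rho^{2/3}\right)^{3/2},
\qquad cN^{-3/5}\le r_N\le CN^{-3/5}.
$$

## 6 Implications for online learning

**The linear term.** In case (II), the smallest valid $\beta_{\mathsf{CA}}$ over all discretization procedures is the daily cost of $\Theta(N^{2/5})$ stores. Even with known demand, every policy exceeds the CA forecast by at least $cbN^{2/5}T$ over $T$ days. This limits any analysis that charges the CA gap once per day. It is not a lower bound on regret as defined by Cao et al., because their benchmark is itself a discrete layout.

**The value of further learning.** Let the region be aligned. Suppose that on day $t$ the retailer runs Algorithm Checkerboard on an estimate that satisfies Assumption 1 with the same $\Gamma$ as $\rho$ and has uniform error $\Delta_t$. Theorem 3 gives $\mathsf{Gap}^*\ge-Cb$, so Theorem 1 bounds the regret against the exact discrete optimum:

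$$
\sum_{t=1}^T\Big(\mathsf{Cost}(X_t)-\inf_X\mathsf{Cost}(X)\Big)\le Cb\Big(N^{2/5}T+N\sum_{t=1}^T\Delta_t^2\Big).
$$

In case (II), an error $\Delta_t=O(N^{-3/10})$ already gives a gap of the best possible order.

## 7 Conclusion

For smooth positive demand on a convex region, with fixed store costs and Manhattan delivery costs, the optimal CA gap has three regimes. On aligned regions, demand that varies in both directions produces a relative gap of exact order $N^{-3/5}$. The exponent results from balancing the quadratic cost of incorrect spacing against the cubic cost of shear.

Our results are asymptotic, and we have not optimized the constants. They do not cover replenishment tours or demand that depends on the layout. We also do not know whether $\mathsf{Gap}^*/(bN^{2/5})$ converges in case (II). A formula for its limit would give a second-order CA model.

## A Notation

| Symbol | Description |
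|---|---|
| $\mathcal X$, $\rho$, $b$ | region, demand density, cost per store |
| $N$ | number of stores prescribed by CA |
| $h$, $\Omega$ | length unit $(6b)^{1/3}$, rescaled region |
| $s(y)$ | side of the ideal zone at $y$ |
| $m_p$, $e$, $E(S)$ | margin, waste density, waste in $S$ |
| $G(\alpha,\beta)$ | $\alpha\beta\min(\alpha,\beta)$ |
| $\phi_j$, $U_j$, $A_j$ | zone count, phase and alignment in direction $j$ |
| $S^{[r]}$ | $r$-neighborhood of $S$ |

## B Proofs in Sections 3 and 4

**Proof of Lemma 1.** After rescaling,

$$
\mathsf{Cost}(X)/b=|X|+\int_\Omega6s^{-3}\min_p\|y-p\|\,dy,\qquad 3N=\int_\Omega6s^{-3}\,\frac s2\,dy .
$$

Hence $\mathsf{Gap}(X)/b=|X|-\int_\Omega6s^{-3}\max_pm_p$. It remains to show that $\int_{\mathbb R^2}6s^{-3}(m_p)_+=1+O(h^2)$ for each $p$.

Put $f(\sigma,w)=6\sigma^{-3}(\sigma/2-\|w\|)_+$, so that $\int f(\sigma,w)\,dw=1$ for every $\sigma>0$. Consider the difference $f(s(p+w),w)-f(s(p),w)$.

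- It vanishes for $\|w\|>s(p)/2+Ch$.
- It is $O(h)$ on the ring $\big|\|w\|-s(p)/2\big|\le Ch$, which has area $O(h)$.
- On the square enclosed by the ring, it equals $\partial_\sigma f(s(p),w)\,\nabla s(p)\cdot w+O(h^2)$. The first term is odd in $w$ and integrates to zero.

Its integral is therefore $O(h^2)$. □

**Proof of Lemma 2.** Over bounded distances, $s$ changes by $O(h)$, and $h\le\vartheta$. Hence

$$
m_p\ge-C\vartheta\ \text{ on }Z_p,\qquad m_p\le C\vartheta\ \text{ off }Z_p,\qquad \|p-q\|\ge s(p)-C\vartheta\ \text{ for }q\ne p. \tag{4}
$$

The last inequality holds because the inner squares of the zones are disjoint. For small $\vartheta_0$, it implies that $|X|=O(h^{-2})$ and that only $O(1)$ margins are positive at any point.

On $Z_p$ we have $e\le(-m_p)_++\sum_{q\ne p}(m_q)_+$, and off $\Omega$ we have $e=\sum_q(m_q)_+$. By (4), $e=O(\vartheta)$ everywhere, and $e$ vanishes outside the union of the frames

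$$
\Phi_p=\{y:\big|\|y-p\|-s(p)/2\big|\le C\vartheta\}.
$$

Each frame has area $O(\vartheta)$, so $E(\Phi_p)=O(\vartheta^2)$. It suffices to show that $E(\Phi_p)=O(\delta^2+\vartheta^3)$ for regular $p$.

Let $K_1$ be a large constant. The right-hand strip of $\Phi_p$ is the set

$$
|y_1-p_1-s(p)/2|\le C\vartheta,\qquad |y_2-p_2|\le s(p)/2-K_1\vartheta ,
$$

and the other three strips are defined in the same way. The rest of the frame has area $O(\vartheta^2)$ and contributes $O(\vartheta^3)$.

Let $q$ be the right-hand neighbor of $p$, and let $y$ lie in the right-hand strip. Then $y\in\Omega$, since $\Omega$ is a rectangle containing $q$ and the inner square of $p$. Suppose that a third store $q'$ has $m_{q'}(y)>0$, so that $\|q'-y\|\le s(p)/2+O(\vartheta)$. Then $q'_2$ is within $s(p)-K_1\vartheta+O(\vartheta)$ of both $p_2$ and $q_2$. Also, $q'_1$ is within $s(p)/2+O(\vartheta)$ of at least one of $p_1$ and $q_1$. The implied constants do not depend on $K_1$. For $K_1$ large and then $\vartheta_0$ small, this contradicts the last inequality in (4).

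On the strip we therefore have

$$
e\le(m_p)_++(m_q)_+-\max(m_p,m_q).
$$

The right side vanishes if $m_p$ and $m_q$ have opposite signs, and otherwise equals $\min(|m_p|,|m_q|)$. For large $K_1$, we have $\|y-p\|=y_1-p_1$ and $\|y-q\|=q_1-y_1$ on the strip. Thus

$$
m_p+m_q=s(y)-(q_1-p_1)=O(\delta).
$$

The two margins can have the same sign only where both are $O(\delta)$. That part of the strip has area $O(\delta)$, so the strip contributes $O(\delta^2)$. The other three strips are handled identically. □

**Proof of Lemma 3.** Fix a block. We have $n_i=\Theta(h^{-3/5})$, $g=O(h)$ and $L_i/n_i=\bar s+O(h^{3/5})$. The functions $v_i$ are $O(h^{-1/5})$ and have Lipschitz constants $O(h^{2/5})$. Therefore

$$
F(\xi')-F(\xi)=\bar s(\xi'-\xi)+O(h^{2/5})\|\xi'-\xi\|, \tag{5}
$$

and Taylor's theorem gives

$$
s(F(\xi))=\bar s\,(1+g\cdot\xi)+O(h^{4/5}). \tag{6}
$$

*Zones.* By (5), $F$ is injective. Since $v_i=0$ when $\xi_i=\pm n_i$, it maps the corners of the reference rectangle to those of the block. It maps each side injectively into the line of the corresponding side, hence onto that side. So $F$ is a homeomorphism onto the block.

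Take the images of the pieces as zones, assigning shared boundaries arbitrarily. Each piece has sides $1+O(h^{2/5})$. By (5) and (6), every boundary point of the zone of $p$ is at distance $s(p)/2+O(h^{2/5})$ from $p$. Hence the layout is a $Ch^{2/5}$-tiling.

*Regular stores.* A piece with center $\xi$ has width $w_1$ and height $w_2$ as in the table, which also lists the derivatives of $v$.

| Quadrants | $w_1$ | $w_2$ | $\partial_1v_1$ | $\partial_2v_2$ |
|---|---|---|---|---|
| $\xi_1\xi_2>0$ | $1+2g_2\xi_2+O(h^{3/5})$ | $1$ | $g_1\xi_1-g_2\xi_2$ | $g_1\xi_1+g_2\xi_2$ |
| $\xi_1\xi_2<0$ | $1$ | $1+2g_1\xi_1+O(h^{3/5})$ | $g_1\xi_1+g_2\xi_2$ | $-g_1\xi_1+g_2\xi_2$ |

Each product $g_i\xi_i$ is $O(h^{2/5})$. In both cases and for $i=1,2$, equation (6) therefore gives

$$
(L_i/n_i)\,w_i\,(1+\partial_iv_i(\xi))=s(F(\xi))+O(h^{3/5}). \tag{7}
$$

Suppose that a piece does not touch the boundary of its quadrant, and that both adjacent rows (or columns) have as many pieces as its own. Its four neighbors are then its translates by $(\pm w_1,0)$ and $(0,\pm w_2)$. Along these translations, $\partial_iv_i$ changes by $O(h)$. By (7) and (5), the store is $(Ch^{3/5},Ch^{2/5})$-regular.

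*Counting.* Within a quadrant, the number of pieces per row (or column) is monotone and takes $O(h^{-1/5})$ values. Hence only $O(h^{-1/5}\cdot h^{-3/5})$ pieces per block fail the conditions above. There are $O(h^{-4/5})$ blocks, which gives $O(h^{-8/5})$ in total. Finally, rounding toward zero is an odd function, so the adjustments in opposite quadrants cancel. The block thus has exactly $4n_1n_2$ pieces. □

**Proof of Theorem 1.** The ideal sides for $\rho$ and $\hat\rho$ differ by $O(\Delta)$ on $\Omega$. Suppose first that $\Delta$ is below a small constant. By Lemma 3, Lemma 2 applies to $\hat X$ under the true density with

$$
\delta=C(h^{3/5}+\Delta),\qquad \vartheta=C(h^{2/5}+\Delta),\qquad N_{\rm irr}=O(h^{-8/5}).
$$

It gives $E=O(h^{-4/5}+h^{-2}\Delta^2)$, and Lemma 1 gives the claim. If $\Delta$ exceeds that constant, it is enough to note that $\hat X$ has $O(N)$ stores and zones of bounded diameter, so $\mathsf{Cost}(\hat X)=O(bN)$. □

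## C Proofs in Section 5

### C.1 Proofs in Section 5.1

**Proof of Lemma 4.** If two stores $p,q\in W^{[6]}$ were within distance $1/4$, both margins would be at least $0.1$ on $B(p,0.1)$. By (1), this would give $E(S_0)\ge0.004$, contrary to (2). So the number of stores in $W^{[6]}$ is at most an absolute constant $n_0$. Put $\bar Q_p=B(p,\bar s/2)$ for every store.

*Step 1: Defective rectangles.* Call an open rectangle $R\subset W^{[7]}$ with sides $\ell_1,\ell_2\le3$ *defective* if it lies in two of the squares $\bar Q_p$ or meets none of them. We claim that then

$$
G(\ell_1,\ell_2)\le C\varepsilon. \tag{8}
$$

Let $\ell=\min(\ell_1,\ell_2)$. If $\ell<4\delta$, then $G(\ell_1,\ell_2)\le48\delta^2$. Otherwise, consider the concentric rectangle with half the side lengths. Its points are at distance at least $\ell/4$ from the complement of $R$. There, (1) gives $e\ge\ell/4-\delta/2\ge\ell/8$. Hence $E(R)\ge G(\ell_1,\ell_2)/32$, which proves (8).

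*Step 2: The first inequality.* The lines through the edges of the squares $\bar Q_p$ that meet $W$ cut $W$ into $O(1)$ rectangles. Each of them that is not covered exactly once is defective. Its area is at most $\sqrt{3G(\ell_1,\ell_2)}\le C\sqrt\varepsilon$.

For the stores whose squares meet $W$, we have $|s(p)-\bar s|\le\delta$, and the symmetric difference of $Q_p$ and $\bar Q_p$ has area $O(\delta)$. So, outside a subset of $W$ of area $C\sqrt\varepsilon$, each point lies in exactly one $Q_p$, and there $\mu=1/\bar s+O(\delta)$. Since $\mu$ is bounded on $W$, the first inequality follows.

*Step 3: Reduction to store coordinates.* Let $P=X\cap W^{[1]}$. Let $d_j$ be the diameter of $\{p_j:p\in P\}$ in the circle $\mathbb R/\bar s\mathbb Z$, with $d_j=0$ if $P$ is empty. At a point of $W$ covered only by $Q_p$, equation (3) gives $U_j=-\exp(-2\pi\mathrm i\,p_j/\bar s)+O(\delta)$. By Step 2,

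$$
\omega_j\le C(d_j+\sqrt\varepsilon).
$$

If $\min(d_1,d_2)\le\sqrt\varepsilon$, then $G(\omega_1,\omega_2)\le C\varepsilon$, because $\omega_j\le18$. Otherwise $G(\omega_1,\omega_2)\le CG(d_1,d_2)$. By (8), it then suffices to find a defective rectangle with sides at least $d_1/n_0$ and $d_2/n_0$.

*Step 4: Rounding to a grid.* Fix $j\in\{1,2\}$. Mark on $\mathbb R/\bar s\mathbb Z$ the edge positions $p_j-\bar s/2$ of all stores in $W^{[6]}$. The marks cut the circle into at most $n_0$ open *elementary arcs*. The marks of two stores of $P$ that realize $d_j$ divide the circle into two arcs, each of length at least $d_j$. In each of these, choose a point in an elementary arc of length at least $d_j/n_0$. The two points lift to two alternating classes of coordinates on the real line.

Doing this for both values of $j$ defines a product grid. Each square $\bar Q_p$ with $p\in W^{[6]}$ contains exactly a $2\times2$ block of grid points. Define its *horizontal type* as the class of its left column, and its *vertical type* as the class of its bottom row. The two stores realizing $d_1$ have different horizontal types, and the two realizing $d_2$ have different vertical types. Their squares lie in $W^{[2]}$.

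Suppose that every grid point in $W^{[2]}$ is covered exactly once. Consecutive blocks along a grid row abut, so the horizontal type is constant along each row. Likewise, the vertical type is constant along each column. Both horizontal types occur, so some two adjacent rows have different horizontal types. No block meets both of these rows. Every block that meets the upper one therefore has it as its bottom row. The vertical type is then constant along that row, and hence everywhere. This is a contradiction.

So some grid point in $W^{[2]}$ is uncovered or is covered at least twice. It lies in an open rectangle whose sides are lifts of the chosen elementary arcs. This rectangle is contained in $W^{[4]}$, and no edge of any $\bar Q_p$ crosses it. It is therefore defective, and its sides are at least $d_1/n_0$ and $d_2/n_0$. □

**Proof of Lemma 5.** Suppose that both diameters exceed $\tau$. Projecting onto suitable lines in $\mathbb C$, we may assume that $u_1$ and $u_2$ are real. Write sites as $(i,j)$, with $i$ the column and $j$ the row. By the Cauchy–Schwarz inequality,

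$$
\sum_{k\in\mathcal K}\sqrt{\varepsilon(k)}\le\tau/20\qquad\text{for every set }\mathcal K\text{ of at most }M\text{ sites}. \tag{9}
$$

Thus $u_1$ has total variation at most $\tau/20$ along each row, and so does $u_2$ along each column.

*Step 1: Choosing levels.* After changing the sign of $u_1$ if necessary, there are rows $j_0<j_1$ with

$$
\min_iu_1(i,j_1)-\max_iu_1(i,j_0)>0.9\tau .
$$

Put $\theta=0.4\tau/M$ and $w(i,j)=u_1(i,j)-\theta j$. There is an interval $I$ of length $\tau/2$ such that, for each $\lambda\in I$, we have $w<\lambda$ on row $j_0$ and $w>\lambda$ on row $j_1$.

Color a site black if $w>\lambda$ and white otherwise. Let $n(\lambda)$ be the number of horizontally adjacent pairs of different colors. Then

$$
\int_{\mathbb R} n(\lambda)\,d\lambda=\sum|D_1u_1|\le M\tau/20 .
$$

Hence $I'=\{\lambda\in I:n(\lambda)\le M\}$ has measure at least $0.45\tau$.

*Step 2: A crossing at each level.* Fix $\lambda\in I'$, and view the sites in rows $j_0,\dots,j_1$ as unit pixels. Orient each edge that separates a black pixel from a white one so that black is on its left. At each interior vertex, the in-degree equals the out-degree. No oriented edge touches the top or bottom border. The oriented edges therefore split into cycles and trails whose ends are on the left or right border.

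Each column starts white and ends black, so it contains one more rightward edge than leftward edges. Some trail must therefore run from the left border to the right border. Its first horizontal edge in column $i$ points rightward. That edge lies between rows $j(i)$ and $j(i)+1$ for some $j(i)$ with

$$
w(i,j(i))\le\lambda<w(i,j(i)+1). \tag{10}
$$

These first edges occur in order along the trail, and the trail has at most $n(\lambda)$ vertical edges. Thus $\sum_{i<M}|j(i+1)-j(i)|\le M$.

*Step 3: Variation of $u_2$.* Consider the path of sites that goes from $(i,j(i))$ to $(i+1,j(i))$ and then vertically to $(i+1,j(i+1))$, for $i=1,\dots,M-1$. It visits every column, so $u_2$ varies by more than $0.9\tau$ along it. Its vertical steps are distinct and number at most $M$, so by (9) they contribute at most $0.05\tau$. Horizontal steps with $|D_1u_2|<\theta$ contribute at most $0.4\tau$. Therefore

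$$
\sum_{i<M}\big(|D_1u_2|\,\mathbf 1\{|D_1u_2|\ge\theta\}\big)(i,j(i))\ge0.45\tau . \tag{11}
$$

*Step 4: Integrating over levels.* By (10), a given site occurs in (11) only for $\lambda$ in an interval of length $(D_2u_1-\theta)_+$. Integrating over $I'$ gives

$$
\sum_{|D_2u_1|\ge\theta,\ |D_1u_2|\ge\theta}|D_2u_1|\,|D_1u_2|\ge(0.45\tau)^2>0.2\tau^2 .
$$

At each site in this sum, $\varepsilon\ge\theta|D_2u_1||D_1u_2|$. Hence $M\sum\varepsilon>0.08\tau^3$, contrary to the hypothesis. □

**Proof of Lemma 6.** Divide $S$ into unit cells indexed by $k\in\{1,\dots,M\}^2$. Let $u_j(k)$ be the average of $U_j$ over cell $k$. Apply Lemma 4 to the square $W_k$ of side 3 concentric with that cell, and denote the resulting quantities by $\varepsilon_k$ and $\omega_j(k)$. The sets $W_k^{[7]}\subset S^{[8]}$ have bounded overlap, so $M\sum_k\varepsilon_k\le C\eta$.

Since $|\partial_jU_j|=2\pi|\mu-1/\bar s|$, Lemma 4 gives $|D_ju_j(k)|\le C\sqrt{\varepsilon_k}$. Since $W_k$ contains cell $k$ and its neighbors,

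$$
|D_1u_j(k)|\le\omega_j(k),\qquad |D_2u_j(k)|\le\omega_j(k),\qquad 1-|u_j(k)|\le\omega_j(k). \tag{12}
$$

In particular, $G(|D_2u_1(k)|,|D_1u_2(k)|)\le C\varepsilon_k$. For small $\eta$, Lemma 5 applies with $\tau=0.01$ and with $C\varepsilon_k$ in place of $\varepsilon$. By symmetry, assume that the range of $u_1$ has diameter at most $0.01$.

If $|u_1(k)|\ge0.95$ for some $k$, then $A_1(S)\ge0.94$. Otherwise, (12) gives $\omega_1(k)\ge0.05$ for all $k$. Then $G(\omega_1,\omega_2)\ge c\,\omega_2^2$, so $\omega_2(k)\le C\sqrt{\varepsilon_k}$ for all $k$. Any two sites are joined by part of a row and part of a column. By (12) and the Cauchy–Schwarz inequality, the range of $u_2$ has diameter at most $C\sqrt\eta$, and $|u_2|\ge1-C\sqrt\eta$. For small $\eta$, this gives $A_2(S)\ge0.9$. □

### C.2 Proofs in Section 5.2

**Proof of Theorem 2.** Multiplying $\rho$ and $b$ by the same constant changes $h$, rescaled lengths and waste only by constant factors. So assume that $\rho(x^0)=1$. Choose $\mathcal U$ and $\gamma\in(0,1)$ so that, on $\mathcal U$,

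$$
0.9\le a\le1.1,\qquad \gamma\le|\partial_j(1/a)|\le1/\gamma\quad(j=1,2).
$$

Let $\beta\in(0,1)$ and $\kappa\le10^{-3}$ be small constants, to be fixed below. Put

$$
K=20/(\gamma\beta),\qquad \Lambda=Kh^{-3/5},\qquad M=\lfloor\beta h^{-2/5}\rfloor .
$$

The constants $C$ in this proof do not depend on $\beta$ or $\kappa$. The notation $o(1)$ refers to $h\to0$ with $\beta$ and $\kappa$ fixed, uniformly in the layout and in $S_0$.

Suppose that a square $S_0\subset\mathcal U/h$ of side $\Lambda$ has $E(S_0)<\kappa$. Then (2) holds. Move the origin to the center of $S_0$. On $S_0$,

$$
1/s(y)=\lambda_0+g\cdot y+O(h^2\Lambda^2),\qquad \gamma h\le|g_j|\le h/\gamma, \tag{13}
$$

where $\lambda_0=1/s(0)$ and now $g=\nabla(1/s)(0)$. Put

$$
R_1=\frac1{|g_2|M},\qquad R_2=\frac1{|g_1|M}.
$$

Both are at most $\Lambda/10$.

*Step 1: Nine test squares.* For $w\in[-\Lambda/10,\Lambda/10]^2$, consider the nine squares of side $M$ centered at $w+(kR_1,lR_2)$, with $k,l\in\{-1,0,1\}$. They lie in $S_1=[-\Lambda/4,\Lambda/4]^2$. Consider also the three horizontal and three vertical strips of width $M$ that cross $S_1$ and contain these squares.

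Cover $S_1$ by a grid of $O(\Lambda^2)$ squares of side 3. Apply Lemma 4 to each, with $\bar s$ the value of $s$ at its center and $\delta=Ch$. Summing and using the Cauchy–Schwarz inequality gives

$$
\int_{S_1}|\mu-1/s|\le C(\Lambda\sqrt\kappa+\Lambda^2h).
$$

Choose $w$ uniformly at random. A fixed point lies in the 8-neighborhood of a test square with probability at most $CM^2/\Lambda^2$. It lies in one of the strips with probability at most $CM/\Lambda$. By Markov's inequality, there is a $w$ such that all nine squares $S$ and all six strips $H$ satisfy

$$
E(S^{[8]})\le C\kappa M^2/\Lambda^2,\qquad \frac1M\int_H|\mu-1/s|\le C\sqrt\kappa+o(1). \tag{14}
$$

*Step 2: Every test square has rows or columns.* On each $S^{[8]}$ we may take $\delta=ChM$. Since $M^3\le\Lambda^2$,

$$
M\left(E(S^{[8]})+M^2\delta^2\right)\le C\kappa+Ch^2M^5\le C(\kappa+\beta^5).
$$

Choose $\beta$ and $\kappa$ so that this is at most $\eta$. By Lemma 6, each test square has $A_1\ge0.9$ or $A_2\ge0.9$.

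*Step 3: At most one square in each horizontal strip has $A_1\ge0.9$.* Let the strip be $[-\Lambda/4,\Lambda/4]\times J$, where $J$ is an interval of length $M$. Integrating $\partial_1\phi_1=\mu$ and using (13), we obtain

$$
\phi_1(y)=\phi_1(0,y_2)+\lambda_0y_1+\tfrac12g_1y_1^2+g_2y_1y_2+r(y),
$$

where

$$
|r(y)|\le\int_{-\Lambda/4}^{\Lambda/4}|\mu-1/s|(t,y_2)\,dt+Ch^2\Lambda^3 .
$$

We have $h^2\Lambda^3=K^3h^{1/5}=o(1)$. By (14), the average of $|r|$ over each test square in the strip is at most $C\sqrt\kappa+o(1)$.

Let $S$ be such a square, with center $\bar y$ and $\bar s=s(\bar y)$. Expanding around $\bar y$ and using (13) at $\bar y$, we get on $S$

$$
\lambda_0y_1+\tfrac12g_1y_1^2+g_2y_1y_2-y_1/\bar s=\text{const}+g_2\bar y_1y_2+O(hM^2+h^2\Lambda^2M).
$$

The error is $o(1)$. With $f(t)=\exp(2\pi\mathrm i\,\phi_1(0,t))$, it follows that

$$
A_1(S)\le\left|\frac1M\int_Jf(t)\exp(2\pi\mathrm i\,g_2\bar y_1t)\,dt\right|+C\sqrt\kappa+o(1).
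$$

Decrease $\kappa$, and then take $h$ small, so that the last two terms total at most $0.1$.

For different test squares in the strip, the frequencies $g_2\bar y_1$ differ by nonzero integer multiples of $1/M$. The corresponding exponentials are therefore orthonormal for normalized length on $J$. Since $|f|=1$, Bessel's inequality shows that the squared moduli of the three coefficients sum to at most one. Two squares with $A_1\ge0.9$ would give a sum of at least $2(0.8)^2>1$. This proves the claim of Step 3.

*Step 4: Conclusion.* At most three test squares have $A_1\ge0.9$. The same argument in the vertical strips shows that at most three have $A_2\ge0.9$. As there are nine, this contradicts Step 2. Hence $E(S_0)\ge\kappa$.

Finally, $\mathcal U/h$ contains at least $c(h\Lambda)^{-2}=cK^{-2}h^{-4/5}$ disjoint squares of side $\Lambda$. Summing over them gives the last assertion. □

**Proof of Lemma 7.** Since $\mathcal X$ is convex and is not a rectangle, it misses a corner of its bounding rectangle, say the upper right one. Its upper boundary is the graph of a concave function whose last maximum lies strictly before the right endpoint. Over a compact interval strictly between these two abscissas, the slopes are negative and bounded away from $0$ and $-\infty$. After rescaling, we can choose $c/h$ points $w_0$ on this arc, away from its ends, with disjoint balls $B(w_0,3\Gamma)$. We show that each ball has waste at least a constant.

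Suppose that two stores in $B(w_0,2\Gamma)$ are within distance $1/(4\Gamma)$. Then both margins are at least $1/(8\Gamma)$ on a ball of radius $1/(8\Gamma)$, and (1) gives the claim.

Otherwise, only $O(1)$ of the squares $\bar Q_p=B(p,s(w_0)/2)$ meet $B(w_0,1)$. Their edges lie on $O(1)$ horizontal and vertical lines. The part of the arc within distance $r$ of one such line has length $O(r)$. So, for a small constant $r\le1/2$, there is a point $w$ on the arc in $B(w_0,1/2)$ such that $B(w,r)$ misses all these lines. This ball lies in some $\bar Q_p$ or meets none of them.

The upper right open quadrant of $B(w,r/2)$ lies outside $\Omega$, and the lower left one lies inside. If $B(w,r)\subset\bar Q_p$, then (1) gives $e\ge r/2-O(h)$ on the outer quadrant. If it meets no $\bar Q_p$, then (1) gives the same bound on the inner quadrant. In both cases the waste is at least a constant. □

**Proof of Theorem 3.** A layout with more than $6N$ stores has gap at least $3bN$. For the lower bounds we may therefore assume that $|X|\le6N$, and Lemma 1 reduces all claims to bounds on $E$.

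(I) Case 1 gives a layout with $E=O(1)$, and $E\ge0$ for every layout.

(II) The upper bound is Theorem 1 with $\Delta=0$. For the lower bound, by Theorem 2 it suffices to find an interior point where $\partial_1\rho\,\partial_2\rho\ne0$. Suppose there is none. On the open set where $\partial_1\rho\ne0$, we have $\partial_2\rho=0$, and hence $\partial_2\partial_1\rho=0$. By connectedness, a nonzero value of $\partial_1\rho$ therefore persists along the whole vertical segment through the interior of $\mathcal X$. Likewise, a nonzero value of $\partial_2\rho$ persists along the whole horizontal segment. Neither derivative vanishes identically, so both kinds of segment exist. They cross at a point where both derivatives are nonzero, a contradiction.

(III) The lower bound is Lemma 7. For the upper bound, run Algorithm Checkerboard on a rectangle containing $\mathcal X$, using the extension in Assumption 1. Keep the stores in $\Omega$ and add a maximal 1-separated subset of $\partial\Omega$. This layout has $O(N)$ stores. At distance more than $2\Gamma$ from $\partial\Omega$, the waste density is unchanged inside $\Omega$ and vanishes outside. On the remaining strip, which has area $O(1/h)$, it is bounded. Hence $E=O(h^{-4/5}+h^{-1})=O(N^{1/2})$. □

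**Proof of Corollary 1.** Let $D_N$ be the minimum in the statement. Choose $b$ so that CA prescribes exactly $N$ stores. Then

$$
2bN=\frac1{3\sqrt N}\left(\int_{\mathcal X}\rho^{2/3}\right)^{3/2}.
$$

Since $bN+D_N\ge3bN+\mathsf{Gap}^*$, Theorem 3(II) gives $D_N\ge2bN+cbN^{2/5}$.

For the upper bound, we use the freedom in step 2 of the algorithm. By the midpoint rule,

$$
\sum_{\text{blocks}}4L_1L_2/\bar s^{\,2}=N+O(h^{-6/5}).
$$

Taking $n_i=\lfloor L_i/\bar s\rfloor-1$ in every block puts the store count $\sum4n_1n_2$ at least $ch^{-7/5}$ below this sum, and hence below $N$. Taking $n_i=\lceil L_i/\bar s\rceil+1$ in every block likewise puts it above $N$. Pass from the first choice to the second by raising one $n_i$ by one at a time. Each step adds $O(h^{-3/5})$ stores. Some admissible choice thus gives a layout $X$ with $N-Ch^{-3/5}\le|X|\le N$. By Theorem 1,

$$
D_N\le3bN+\mathsf{Gap}(X)-b|X|\le2bN+CbN^{2/5}.\qquad\square
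$$
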